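\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\conv}{conv}

\title{Beyond the Square-Root Cap: Minimax Gains of Personalized Federated Learning with Kernel Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a federation can train on a weighted mixture of everyone's data, with weights obtained by estimating its own kernel mean embedding. Fermanian, Le Bars and Bellet showed that Q-aggregation reduces the squared error of this estimate by a factor of up to $\sqrt d$, where $d$ is an effective dimension of the target. We improve their theorem under the same assumptions. Our weights satisfy their inequality, with its leading constant, and also a faster one. When a constant fraction of the $B$ agents resemble the target, the gain is $\min\{B,(dB)^{1/3},d^{3/5}\}$ up to logarithms, and it is attained in polynomial time without knowledge of the similar agents. For a general number $m$ of similar agents, the rate is governed by a hierarchy of even moments. We prove a lower bound that matches it up to logarithms, for equal sample sizes at least $d$, $B$ polynomial in $d$, and $m\le B/64$. The square-root cap can be exceeded precisely when $m^2$ is large compared with $B\sqrt d$.
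\end{abstract}

\section{Introduction}

A hospital with few patients may benefit from the records of other hospitals, provided it can tell which of them serve a comparable population. Personalized Federated Learning (PFL) studies how to share statistical strength in such situations. Its basic difficulty is circular: the small local sample that makes collaboration attractive is also the only reference against which potential partners can be judged.

\citet{FLB} turn this question into the estimation of a Kernel Mean Embedding (KME). Their main theorem states that Q-aggregation competes with any group of agents chosen in hindsight, up to a remainder. It makes no assumption on the spectrum of the other agents' covariances. The remainder, however, is at least a fraction $1/\sqrt d$ of the local error, however many similar agents take part. This fraction is the precision with which one agent can be tested against the target, which makes it look like a natural limit.

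We show that it is not the limit, and we identify the true one. Differences too small to detect in a single agent can be detected in moments computed across the federation. Our contributions are the following.
\begin{itemize}
\item We construct mixture weights that keep the guarantee of \citet{FLB} and satisfy a second bound, in which the relative remainder $d^{-1/2}$ falls as low as $d^{-3/5}$ (Theorem~\ref{thm:main}). The excess risk inherits the improvement (Corollary~\ref{cor:risk}).
\item We prove that the new rate is minimax up to logarithmic factors, as a joint function of the dimension, the number of agents and the number of similar agents (Theorem~\ref{thm:lower}). This also identifies the regime in which Q-aggregation is already optimal.
\item The second-moment version of the method runs in polynomial time (Section~\ref{sec:practical}). It attains the optimal rate when the similar agents form a constant fraction of the federation, even a small one.
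\end{itemize}

\section{Preliminaries}

\textbf{Notations.} We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $\mathcal S_B$ for the simplex of $\mathbb R^B$. The letter $C$ denotes an absolute constant that may change between occurrences. A subscript, as in $C_J$, indicates the only permitted dependence.

\subsection{Setting and Objective}

There are $B\ge2$ agents with independent datasets. Agent $k$ holds $n_k$ i.i.d.\ points from $\PP_k$, with empirical distribution $\wh\PP_k$. Agent $1$ is the target, and we put $u=\log(Bn_1)$.

Let $\kappa$ be a kernel with separable Reproducing Kernel Hilbert Space (RKHS) $\cH$ and $\kappa(z,z)=1$. This normalization is the one used in the proof of the main theorem of \citet{FLB}. Let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $\kappa(Z,\cdot)$ under $\PP_k$, and let $\wh\mu_k$ be the empirical mean. The effective dimension of the target is $d_1^e=\tr\Sigma_1/\|\Sigma_1\|_{op}$. For $\omega\in\mathcal S_B$ put $\wh\PP(\omega)=\sum_k\omega_k\wh\PP_k$. We look for data-dependent weights with a small Maximum Mean Discrepancy (MMD),
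\[
\MMD\big(\wh\PP(\wh\omega),\PP_1\big)=\Big\|\sum_k\wh\omega_k\wh\mu_k-\mu_1\Big\|.
\]
For a set $V$ of agents containing $1$, let $\Delta_V=\max_{k\in V}\|\mu_k-\mu_1\|$ and $n_V=\sum_{k\in V}n_k$.

\subsection{The Q-Aggregation Bound}

Let $\wh\omega^Q$ be the Q-aggregation weights, tuned as in Theorem~4.4 of \citet{FLB}. That theorem states that, for every $V\ni1$,
\begin{multline}\label{eq:old}
\E\MMD^2\big(\wh\PP(\wh\omega^Q),\PP_1\big)\le\Delta_V^2+\frac{\tr\Sigma_1+2\Delta_V}{n_V}\\
+\frac{Cu}{\sqrt{n_1}}\bigg(\sqrt{\frac{|V|-1}{n_V}}\vee\frac1{\sqrt{n_1}}\bigg)\bigg(\frac{\tr\Sigma_1}{\sqrt{d_1^e}}\vee\frac u{\sqrt{n_1}}\bigg).
\end{multline}
The local estimator has error $\tr\Sigma_1/n_1$. The gain certified by \eqref{eq:old} is therefore at most of order $\sqrt{d_1^e\wedge n_1}$.

\section{Related Work}

\textbf{Multi-task averaging and transfer.} \citet{MFB} test each task against the target and average those that pass. \citet{BFM} refine this approach and introduce the Q-aggregation procedure behind \eqref{eq:old}. Their remainders have square-root order in the dimension, and their lower bounds concern the oracle term. \citet{CM} study the cost of not knowing the biases when all sources share a sub-Gaussian variance proxy. With equal sample sizes, they attain the oracle rate for $O(\sqrt d)$ sources and rule it out for many more than $d$ sources. They also raise the question of whether the penalty of \citet{BFM} is unavoidable. We answer it in the model of \eqref{eq:old}, where only the target has a controlled operator norm.

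\medskip\noindent\textbf{Robust mean estimation.} Combining a small trusted sample with untrusted data is the semi-verified model of \citet{CSV}. \citet{ZW} use the trusted sample on a subspace of high variance. Higher moments are known to reduce the dependence on the fraction of inliers \citep{DKS}. The closest technique to our second-moment step is that of \citet{DIKP}. For identity-covariance Gaussians with a minority of shifted means, they suppress points beyond the testing radius and exploit the small trace of a debiased second-moment matrix. We use that idea with unknown, unequal covariances and a possible majority of dissimilar agents.

\medskip\noindent\textbf{Aggregation and moment methods.} Least squares over a convex hull is classical \citep{Nem}. Fitting latent points to unbiased moment estimates is in the spirit of \citet{WY}. Our lower bound uses moment-matching priors obtained by duality, as in \citet{LNS} and \citet{CL}.

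\section{Personalized Learning Beyond the Square-Root Cap}

We first describe the weights and state their guarantee, then turn to optimality and to the excess risk. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Learning the Mixture Weights from Cross-Agent Moments}

Fix an integer $J\ge1$, so that moments of order up to $2J$ will be used. Set $L=C_Ju$ with $C_J$ sufficiently large. For a block of features $\Phi_1,\dots,\Phi_b$ with $b$ even, its \emph{paired covariance} is
\[
\frac1b\sum_{i\le b/2}(\Phi_{2i-1}-\Phi_{2i})\otimes(\Phi_{2i-1}-\Phi_{2i}).
\]

Algorithm~\ref{alg:run} produces candidate estimates of $\mu_1$. Each agent first replaces its noisiest directions with the target's data, and distant agents are removed by a test. Products over independent blocks then estimate an even moment of the remaining means. Every agent contributes a nonnegative amount to that moment, so dissimilar agents cannot cancel the contribution of similar ones. This places $\mu_1$ near a narrow convex set, onto which the target projects its own estimate.

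\begin{algorithm}[ht]
\caption{One run, with parameters $(n,m,t,s,j)$}\label{alg:run}
Put $p=2j$, $q=t/s$, $\tau=2L^3\sqrt{s/n}$, $\lambda=L\tau^p\sqrt{Bq}$ and $b=2\lfloor n/(12(J+2))\rfloor$.
\begin{enumerate}
\item \textbf{Split.} Each $k\ge2$ with $n_k\ge n$ forms disjoint blocks $0,\dots,2J+3$ of size $b$. Other agents $k\ge2$ are ignored. Agent $1$ forms blocks $0,\dots,4$ in the first third of its data. Let $x_k^i$ be the empirical KME of block $i$, and $\wh\Sigma_k$ the paired covariance of block $0$.
\item \textbf{Impute.} Let $P_k$ project onto the eigenspaces of $\wh\Sigma_k$ with eigenvalue above $s$. Put $\Pi_k=I-P_k$ and $y_k^i=\Pi_kx_k^i+P_kx_1^0$.
\item \textbf{Screen.} Let $\cA$ be the set of $k\ge2$ such that
\[
\tr\wh\Sigma_k\le Lt,\qquad \ip{\Pi_k(x_k^1-x_1^1)}{x_k^2-x_1^2}\le L^6\sqrt{st}/n.
\]
Stop if $\cA$ is empty. Otherwise let $c$ be the projection of $x_1^3$ onto $\conv\{y_k^3:k\in\cA\}$.
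\item \textbf{Fit moments.} Let $T$ be the identity if $j=1$, and clipping to $[-\tau,\tau]$ if $j>1$. Put $F(h)=\sum_{k\in\cA}\prod_{i=4}^{p+3}T(\ip{y_k^i-c}h)$. Choose $z_1,\dots,z_B$ minimizing $\sum_k\|z_k\|^p$ subject to
\[
F(h)\le2^p\sum_k\ip{z_k}h^p+2\lambda\qquad\text{for all }\|h\|\le1.
\]
\item \textbf{Project.} Let $\cK=\{\sum_kw_kz_k:\|w\|_{p/(p-1)}\le4m^{-1/p}\}$. Return $c$ and the projection $\nu$ of $x_1^4$ onto $c+\cK$.
\end{enumerate}
\end{algorithm}

The program in Step 4 is feasible, since large multiples of the vectors $y_k^4-c$ satisfy its constraint. Its minimum is attained, since projecting the $z_k$ onto the finite-dimensional span of the $y_k^i-c$ preserves feasibility.

Algorithm~\ref{alg:main} tries all parameter values and selects a candidate on held-out data. It then compares the result with Q-aggregation, in order to preserve \eqref{eq:old}.

\begin{algorithm}[ht]
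\caption{Adaptive mixture weights}\label{alg:main}
If $n_1<18$, return $\wh\omega^Q$. Otherwise split agent $1$'s data into thirds of size $\lfloor n_1/3\rfloor$.
\begin{enumerate}
\item \textbf{Collect.} Run Algorithm~\ref{alg:run} for all integers $12(J+2)\le n\le n_1$, $2\le m\le B$, $1\le j\le J$, and all powers of two $1/n\le s\le t\le8$. The candidates are all the outputs and the empirical KME of the first third.
\item \textbf{Select.} Let $N$ be the candidate nearest to the empirical KME of the second third. Let $\bar N$ be its projection onto $\conv\{\wh\mu_1,\dots,\wh\mu_B\}$.
\item \textbf{Estimate the error.} From three blocks of size $2\lfloor n_1/18\rfloor$ in the last third, compute a paired covariance $\wh\Sigma$ and two empirical KMEs $x',x''$. For a large absolute constant $C_1$, set
\[
\wh\gamma=C_1\Big(\sqrt{\|\wh\Sigma\|_{op}u/n_1}+u/n_1\Big),\qquad
\wh r^{\,2}=4\big(\ip{x'-N}{x''-N}-\wh\gamma\|x'-N\|\big)_+.
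\]
\item \textbf{Output.} If $\|\sum_k\wh\omega_k^Q\wh\mu_k-\bar N\|\le2\wh r$, return $\wh\omega^Q$. Otherwise return weights representing $\bar N$.
\end{enumerate}
\end{algorithm}

Given a number $m$ of similar agents and a dimension $d$, define
\begin{equation}\label{eq:psi}
\psi_j'=\bigg(\frac{(B/m)^{4/j}}d\bigg)^{1/10},\qquad
\psi_j''=\bigg(\frac{B\sqrt d}{m^2}\bigg)^{1/(4j-1)},\qquad
\psi=1\wedge\min_{1\le j\le J}(\psi_j'\vee\psi_j'').
\end{equation}
The factor $\psi\in[d^{-1/10},1]$ measures the improvement over the square-root remainder.

\begin{theorem}\label{thm:main}
The output $\wh\omega\in\mathcal S_B$ of Algorithm~\ref{alg:main} has both of the following properties.
\begin{enumerate}
\item[(i)] It satisfies \eqref{eq:old} for every $V\ni1$, with a different absolute constant $C$.
\item[(ii)] Let $V\ni1$, $m=|V|$ and $n=\min_{k\in V}n_k$. Let $t,d$ be any numbers with $\tr\Sigma_1\le t\le1$, $1\le d\le nt$ and $\|\Sigma_1\|_{op}\le t/d$. Then
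\begin{equation}\label{eq:new}
\E\MMD^2\big(\wh\PP(\wh\omega),\PP_1\big)\le C\Delta_V^2+C_Ju^8\,\frac tn\Big(\frac1m+\frac\psi{\sqrt d}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\textbf{Discussion.} The conditions on $(t,d)$ do not restrict the distributions: $t=\tr\Sigma_1\vee n^{-1}$ and $d=d_1^e\wedge nt$ always satisfy them. If $\tr\Sigma_1$ is of order one, this gives $d\asymp d_1^e\wedge n$, the quantity whose square root caps \eqref{eq:old}. The algorithm knows none of $V,\Delta_V,t,d$.

The two terms in \eqref{eq:psi} describe different obstacles. The term $\psi_j'$ measures how well dissimilar agents can mask the similar ones in a moment of order $2j$, and it decreases with $j$. The term $\psi_j''$ is the price of estimating that moment, and it increases with $j$ when $m^2>B\sqrt d$.

\begin{example}[A constant fraction of similar agents]\label{ex:const}
Suppose that all agents have $n\ge1/\|\Sigma_1\|_{op}$ points, and that $m\asymp B$ of them have the same KME as the target. With $J=1$ and $d=d_1^e$, \eqref{eq:new} is of order
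\[
u^8\,\frac{\tr\Sigma_1}n\Big(\frac1m+\frac1{(dm)^{1/3}}+\frac1{d^{3/5}}\Big).
\]
Up to logarithms, the gains over local estimation compare as follows.
\begin{center}
\begin{tabular}{l|ccc}
&$m\le d^{1/2}$&$d^{1/2}\le m\le d^{4/5}$&$m\ge d^{4/5}$\\\hline
Bound \eqref{eq:old}&$m$&$d^{1/2}$&$d^{1/2}$\\
Bound \eqref{eq:new}&$m$&$(dm)^{1/3}$&$d^{3/5}$
\end{tabular}
\end{center}
\end{example}

\subsection{Optimality of the Rate}

Consider the kernel $\kappa(z,z')=\ip z{z'}/d$ on $\{-1,1\}^d$, and give every agent $n$ points. Let $\mathcal P(m,\Delta)$ be the set of tuples $(\PP_1,\dots,\PP_B)$ such that $\|\Sigma_1\|_{op}\le1/d$ and some $V\ni1$ has $|V|=m$ and $\Delta_V\le\Delta$.

\begin{theorem}\label{thm:lower}
Let $A\ge1$ and $d\ge2$ be integers, $B\le d^A$ and $2\le m\le B/64$. Define $\psi$ with $J=8A$. There is $c_A>0$ such that, for all $n\ge1$ and $\Delta\ge0$,
\[
\inf_{\wh\mu}\sup_{\mathcal P(m,\Delta)}\E\|\wh\mu-\mu_1\|^2\ge c_A\bigg(\Big(\Delta^2\wedge\frac1n\Big)+\frac1{nm}+\frac{\psi}{n\sqrt d\,\log^5d}\bigg).
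\]
The infimum is over all estimators with access to all the raw data.
\end{theorem}

For $n\ge d$, apply \eqref{eq:new} with $t=1$, both to $V$ and to $\{1\}$. The resulting upper bound matches Theorem~\ref{thm:lower} up to logarithms. If $m^2\le B\sqrt d$, then $\psi=1$ and Q-aggregation is optimal up to logarithms. If $m^2\ge Bd^{1/2+\varepsilon}$, then $\psi\le d^{-1/20}\vee d^{-\varepsilon/(32A)}$, and its remainder is improved by a power of $d$.

Theorem~\ref{thm:lower} concerns guarantees that hold, like \eqref{eq:old}, for all normalized kernels and all distributions. In its hard instances the other agents have more strongly correlated features than the target. It does not exclude faster rates for a particular kernel, or under a covariance bound shared by all agents.

\subsection{Controlling the Excess Risk}

Let $\mathcal R_1(\theta)=\int\ell_\theta\,d\PP_1$. As in \citet{FLB}, an MMD bound gives a learning guarantee for losses in the RKHS.

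\begin{corollary}\label{cor:risk}
Suppose that $\ell_\theta=c_\theta+h_\theta$ with $c_\theta\in\mathbb R$ and $\|h_\theta\|_\cH\le R_\Theta$ for all $\theta\in\Theta$. Let $\wh\theta$ minimize $\int\ell_\theta\,d\wh\PP(\wh\omega)$. In the notation of Theorem~\ref{thm:main}(ii),
\[
\E\mathcal R_1(\wh\theta)-\inf_\theta\mathcal R_1(\theta)\le R_\Theta\bigg(C\Delta_V+C_Ju^4\sqrt{\frac tn\Big(\frac1m+\frac\psi{\sqrt d}\Big)}\bigg).
\]
\end{corollary}

\section{Computation and Communication}\label{sec:practical}

For $J=1$ we have $F(h)=\ip h{Mh}$, where $M$ is the symmetric part of $\sum_{k\in\cA}(y_k^4-c)\otimes(y_k^5-c)$. Each symmetrized summand has at most one positive eigenvalue, so $M$ has fewer than $B$. Step 4 of Algorithm~\ref{alg:run} is then solved by an eigendecomposition:
\[
4\sum_kz_k\otimes z_k=(M-2\lambda I)_+.
\]
The set $\cK$ is an ellipsoid. The whole method thus consists of polynomially many eigendecompositions and convex quadratic problems, all computable from the kernel matrix. We do not know how to implement Step 4 efficiently for $j>1$.

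In one run, the target broadcasts three block KMEs. Each other agent answers with the result of its test and $2j+1$ vectors, and keeps its covariance estimate. These messages are finite-dimensional whenever the feature map is. In particular, sine--cosine random Fourier features \citep{RR} define a kernel with unit diagonal, to which Theorem~\ref{thm:main} applies conditionally on the frequencies. We do not study the additional error of that kernel approximation.

\section{Conclusion}

The precision of pairwise tests does not determine how much an agent can gain from a federation. Under the assumptions of \eqref{eq:old}, moments across agents raise the largest guaranteed gain from $d^{1/2}$ to $d^{3/5}$, and \eqref{eq:psi} gives the optimal rate in between.

Our logarithmic factors and thresholds were chosen to simplify the proofs, and we have not evaluated the method numerically. It remains open whether the phases $j>1$ can be reached in polynomial time, and what the exact rate is for very unequal sample sizes.

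\appendix

\section{Auxiliary results}

Throughout the upper-bound proofs, $n_1\ge18$ and $\delta=(Bn_1)^{-20}$.

\begin{lemma}[Concentration]\label{lem:conc}
Each of the following conclusions holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $X_i\in\cH$ be independent and centered, with $\|X_i\|\le R$ and $\sum_i\E\|X_i\|^2\le v$. Then $\|\sum_iX_i\|\le C(\sqrt{vu}+Ru)$.
\item[(b)] Let $X_i$ be independent centered Hilbert--Schmidt operators with $\|X_i\|_{op}\le R$. Suppose that $\sum_i\E X_iX_i^*$ and $\sum_i\E X_i^*X_i$ have operator norm at most $v$ and trace at most $Bn_1v$. Then $\|\sum_iX_i\|_{op}\le C(\sqrt{vu}+Ru)$.
\item[(c)] Let $\wh\Sigma$ be the paired covariance of $b\le n_1$ i.i.d.\ features with covariance $\Sigma$. Then $\Sigma\preceq2\wh\Sigma+(Cu/b)I$ and $\wh\Sigma\preceq2\Sigma+(Cu/b)I$. Likewise $\tr\Sigma\le2\tr\wh\Sigma+Cu/b$ and $\tr\wh\Sigma\le2\tr\Sigma+Cu/b$.
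\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bernstein's inequality in a Hilbert space \citep{Pin}. Part (b) is the intrinsic-dimension Bernstein inequality (\citealp[Theorem~7.3.1]{Tro}; see \citealp{Min} for Hilbert spaces).

For (c), let $Y_i=(\Phi_{2i-1}-\Phi_{2i})/\sqrt2$, so that $\|Y_i\|^2\le2$ and $\E Y_i\otimes Y_i=\Sigma$. Put $\varrho=C'u/b$, $S=(\Sigma+\varrho I)^{-1/2}$ and $X_i=(2/b)S(Y_i\otimes Y_i-\Sigma)S$. With $v=4/(b\varrho)$ we have $\|X_i\|_{op}\le v$ and $\sum_i\E X_i^2\preceq vS\Sigma S$. Moreover $\tr S\Sigma S\le1/\varrho\le b$. For large $C'$, part (b) gives $\|S(\wh\Sigma-\Sigma)S\|_{op}\le1/2$, which implies both operator inequalities. The trace inequalities follow from (a), since $\|Y_i\|^2$ has variance at most $2\tr\Sigma$.
\end{proof}

\begin{lemma}[Projection]\label{lem:proj}
Let $y$ be the projection of $\mu+\xi$ onto a closed convex set containing $z$. Then
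\[
\|y-\mu\|^2\le\|z-\mu\|^2+2\ip\xi{y-z}-\|y-z\|^2\le\|z-\mu\|^2+\|\xi\|^2.
\]
In particular, $\|y-\mu\|\le\|z-\mu\|$ whenever $\|y-z\|\ge2\|\xi\|$.
\end{lemma}

\begin{proof}
The projection satisfies $\ip{y-\mu}{z-y}\ge\ip\xi{z-y}$. Insert this in the expansion of $\|(z-y)+(y-\mu)\|^2$, and then use the Cauchy--Schwarz inequality.
\end{proof}

We also use the vector contraction inequality of \citet{Mau}. If $f:\mathbb R^p\to\mathbb R$ is $\ell$-Lipschitz and $\varepsilon_k,\varepsilon_{ki}$ are independent uniform signs, then for any family of vectors $v_k(h)\in\mathbb R^p$,
\begin{equation}\label{eq:contr}
\E\sup_h\sum_k\varepsilon_kf(v_k(h))\le\sqrt2\,\ell\;\E\sup_h\sum_{k,i}\varepsilon_{ki}v_{ki}(h).
\end{equation}

Finally, for $\rho>0$, the definitions \eqref{eq:psi} give
\begin{equation}\label{eq:equiv}
\rho\ge\psi_j'\sqrt d\iff\frac{\rho^{5/2}}d\ge\Big(\frac Bm\Big)^{1/j},\qquad
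\rho\ge\psi_j''\sqrt d\iff\Big(\frac{\rho^2}d\Big)^{2j}\ge\frac{\rho B}{m^2}.
\end{equation}
The same equivalences hold with the inequalities reversed.

\section{Proofs}\label{app:proofs}

\subsection{Analysis of one run}

\begin{proposition}\label{prop:run}
Let $V\ni1$ consist of $m\ge2$ agents with at least $n\ge12(J+2)$ points each, and write $\Delta=\Delta_V$. Consider a run with parameters $(n,m,t,s,j)$ such that, for some $d\ge1$,
\[
\max_{k\in V}\tr\Sigma_k\le t,\qquad\|\Sigma_1\|_{op}\vee\frac1n\le\frac td,\qquad1\le q\le\sqrt d,\qquad\Delta^2\le\frac{L^5s}n.
\]
With probability at least $1-C_J(Bn_1)^{-10}$, the run does not stop and
\begin{equation}\label{eq:pilot}
\|c-\mu_1\|^2\le2\Delta^2+L^5\frac tn\Big(\frac1m+\frac1{\sqrt d}\Big).
\end{equation}
If also $q\le m$, then with the same probability
\begin{equation}\label{eq:run}
\|\nu-\mu_1\|^2\le2\Delta^2+L^8\frac tn\bigg[\frac qd+\frac1q\Big(\frac{qB}{m^2}\Big)^{1/p}+\frac{(B/m)^{1/p}}{d^{1/2}q^{1/4}}\bigg].
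\end{equation}
\end{proposition}

\begin{proof}
We expose the blocks in the order in which the algorithm uses them, and apply concentration conditionally on the earlier blocks. There are at most $C_J(Bn_1)^2$ applications, each failing with probability at most $\delta$. We work on the event that none fails. Since $L=C_Ju$, an extra factor $L$ absorbs any fixed multiple of $u$ and any constant depending on $J$. Put $W=V\setminus\{1\}$.

Let $\xi$ be a centered block mean of features, possibly after an orthogonal projection. Suppose that one summand has covariance with operator norm at most $s'$ and trace at most $t'$, where $s',t'\ge1/n$. Since $b\ge n/(12(J+2))$, Lemma~\ref{lem:conc}(a) gives, for each fixed $h$,
\begin{equation}\label{eq:block}
|\ip\xi h|\le L\sqrt{s'/n}\,\|h\|,\qquad\|\xi\|\le L\sqrt{t'/n}.
\end{equation}
For the target we may take $s'=t/d\le s$ and $t'=t$.

\medskip\noindent\textbf{Step 1: imputation and screening.}
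By Lemma~\ref{lem:conc}(c), every $k\in W$ passes the trace test. Every agent that passes it satisfies
\[
\tr\Sigma_k\le L^2t,\qquad\|\Pi_k\Sigma_k\Pi_k\|_{op}\le L^2s,\qquad\operatorname{rank}P_k\le Lq.
\]
For such an agent and $i\ge1$, put $\xi_k^i=\Pi_k(x_k^i-\mu_k)$. Then
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\xi_k^i)\preceq(L^3s/n)I,\qquad\E\|\xi_k^i\|^2\le L^3t/n.
\end{equation}
By \eqref{eq:block}, each of the bounds
\begin{equation}\label{eq:noise}
|\ip{\xi_k^i}h|\le L^2\sqrt{s/n}\,\|h\|,\qquad\|\xi_k^i\|\le L^2\sqrt{t/n}
\end{equation}
fails with probability at most $\delta$.

Let $e_k=\Pi_k(\mu_k-\mu_1)$. The screening statistic equals $\ip{e_k+\zeta^1}{e_k+\zeta^2}$, where $\zeta^1,\zeta^2$ are independent and satisfy \eqref{eq:noise} with an extra factor $2$. It therefore differs from $\|e_k\|^2$ by at most
\[
4L^2\sqrt{s/n}\,\|e_k\|+4L^4\sqrt{st}/n\le\tfrac12\|e_k\|^2+12L^4\sqrt{st}/n.
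\]
As $\Delta^2\le L^5\sqrt{st}/n$, it follows that $W\subset\cA$. It also follows that $\|e_k\|^2\le3L^6\sqrt{st}/n$ for all $k\in\cA$.

For $i\ge3$, write $y_k^i=\tilde\mu_k+\xi_k^i$, where $\tilde\mu_k-\mu_1=e_k+P_k(x_1^0-\mu_1)$ is an orthogonal decomposition. Applying \eqref{eq:block} to an orthonormal basis of the range of $P_k$ gives
\[
\|P_k(x_1^0-\mu_1)\|^2\le\Delta_0^2:=\frac{L^3qt}{nd}\le\frac{L^3t}{n\sqrt d}\le\frac{L^3s}n.
\]
Hence
\begin{equation}\label{eq:means}
\|\tilde\mu_k-\mu_1\|^2\le4L^6\sqrt{st}/n\quad(k\in\cA),\qquad
\|\tilde\mu_k-\mu_1\|^2\le\Delta^2+\Delta_0^2\quad(k\in W).
\end{equation}

\medskip\noindent\textbf{Step 2: the first projection.}
Let $z$ be the average of $y_k^3$ over $W$. Its noise is an average of $(m-1)b$ independent vectors with second moments at most $t$. By Lemma~\ref{lem:conc}(a) and \eqref{eq:means},
\[
\|z-\mu_1\|\le\sqrt{\Delta^2+\Delta_0^2}+L\sqrt{t/(nm)}.
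\]
Also $\|y_k^3-\mu_1\|\le3L^3\sqrt{t/n}$ on $\cA$, and these vectors are independent of $x_1^3$. Lemma~\ref{lem:proj} and \eqref{eq:block} give
\[
\|c-\mu_1\|^2\le\|z-\mu_1\|^2+4\max_{k\in\cA}|\ip{x_1^3-\mu_1}{y_k^3-\mu_1}|\le\|z-\mu_1\|^2+\frac{12L^4t}{n\sqrt d}.
\]
This proves \eqref{eq:pilot}.

From now on assume $q\le m$. Then $\|c-\mu_1\|^2\le4L^5s/n$. Put $\theta_k=\tilde\mu_k-c$. By \eqref{eq:means},
\begin{equation}\label{eq:theta}
\|\theta_k\|\le3L^3(st)^{1/4}/\sqrt n\quad(k\in\cA),\qquad\|\theta_k\|\le\tau/2\quad(k\in W).
\end{equation}

\medskip\noindent\textbf{Step 3: the moment estimate.}
Condition on blocks $0,\dots,3$. We claim that, simultaneously for all $\|h\|\le1$,
\begin{equation}\label{eq:sandwich}
\frac12\sum_{k\in W}\big(|\ip{\theta_k}h|-2\delta\big)_+^p-\lambda\ \le\ F(h)\ \le\ 2^p\sum_{k\in\cA}\ip{\theta_k}h^p+2\lambda.
\end{equation}

\emph{Case $j>1$.} The blocks are independent and identically distributed within each agent. Thus $\E F(h)=\sum_{k\in\cA}g_k(h)^p$, where $g_k(h)=\E T(\ip{\theta_k+\xi_k^4}h)$. The variable $\ip{\xi_k^4}h$ is centered, is bounded by $2$, and exceeds $\tau/2$ in absolute value with probability at most $\delta$. Since $T$ is $1$-Lipschitz, and by \eqref{eq:theta},
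\[
|g_k(h)|\le|\ip{\theta_k}h|+2\delta\quad(k\in\cA),\qquad|g_k(h)-\ip{\theta_k}h|\le2\delta\quad(k\in W).
\]
Because $p$ is even and $B(4\delta)^p\le\lambda$, it suffices to show that $\sup_h|F-\E F|\le\lambda$.

The product of $p$ clipped coordinates is $\sqrt p\,\tau^{p-1}$-Lipschitz. By \eqref{eq:cov} and \eqref{eq:theta}, $\E\|y_k^i-c\|^2\le16L^6t/n=4\tau^2q$. Symmetrization and \eqref{eq:contr} give, for either sign,
\[
\E\sup_{\|h\|\le1}\pm(F-\E F)(h)\le2\sqrt{2p}\,\tau^{p-1}\,\E\Big\|\sum_{k,i}\varepsilon_{ki}(y_k^i-c)\Big\|\le4\sqrt2\,p\,\tau^p\sqrt{Bq}.
\]
Changing one agent's blocks changes the supremum by at most $2\tau^p$. The bounded differences inequality adds at most $C\tau^p\sqrt{Bu}$. The total is at most $\lambda$.

\emph{Case $j=1$.} Here $\lambda=4L^7\sqrt{Bst}/n\ge4L^7t/n$, since $Bs\ge ms\ge t$. Set $\xi_k^4$ and $\xi_k^5$ to zero when their norm exceeds $L^2\sqrt{t/n}$, recenter them, and call the results $\xi_k$ and $\xi_k'$. Their squared norms are at most $4L^4t/n\le\lambda/L^3$, and they still satisfy \eqref{eq:cov}. On the event \eqref{eq:noise} they differ from the original vectors by at most $2\delta$. This replacement changes $F$ by at most $CB\delta$ on the unit ball.

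Let $G=\sum_{k\in\cA}\theta_k\otimes\theta_k$ and $\tilde\theta_k=(G+\lambda I)^{-1/2}\theta_k$. Then $\sum_k\tilde\theta_k\otimes\tilde\theta_k\preceq I$, and $\sum_k\|\tilde\theta_k\|^2\le\sqrt B$ by \eqref{eq:theta}. We apply Lemma~\ref{lem:conc}(b) to two kinds of sums.
\begin{itemize}
\item For $\sum_k\tilde\theta_k\otimes\xi_k$, the two variances are at most $4L^4t/n$ and $\sqrt B\,L^3s/n$. We may take $v=R^2=\lambda/L^3$.
\item For $\sum_k\xi_k\otimes\xi_k'$, both variances are at most $4L^7Bst/n^2$. We may take $v=R^2=\lambda^2/L^6$.
\end{itemize}
In both cases the summands have rank one, so the variance traces are at most $BR^2$. The two operator norms are therefore at most $\sqrt{\lambda/L}$ and $\lambda/L^2$, respectively. The first bound also holds with $\xi_k'$. Expanding $F$ gives
\[
|F(h)-\ip h{Gh}|\le2\sqrt{(\ip h{Gh}+\lambda)\lambda/L}+\lambda/L^2+CB\delta\le\tfrac12\ip h{Gh}+\lambda.
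\]
This proves \eqref{eq:sandwich}.

\medskip\noindent\textbf{Step 4: the second projection.}
By the upper bound in \eqref{eq:sandwich}, the vectors $\theta_k$, padded with zeros, are feasible for the moment fit. Hence
\begin{equation}\label{eq:z}
\Big(\sum_k\|z_k\|^p\Big)^{1/p}\le3L^3B^{1/p}(st)^{1/4}/\sqrt n.
\end{equation}
Let $\bar\theta$ be the average of $\theta_k$ over $W$. The lower bound in \eqref{eq:sandwich}, Jensen's inequality and $|W|\ge m/2$ give
\[
\frac m4\big(|\ip{\bar\theta}h|-2\delta\big)_+^p\le2^p\sum_k\ip{z_k}h^p+3\lambda.
\]
The support function of $\cK$ is $S_\cK(h)=4m^{-1/p}(\sum_k\ip{z_k}h^p)^{1/p}$. Thus $\ip{\bar\theta}h\le S_\cK(h)+\epsilon$ on the unit ball, where $\epsilon=2\delta+(12\lambda/m)^{1/p}$. By convex separation, $\bar\theta$ lies within $\epsilon$ of $\cK$. By \eqref{eq:means}, some point of $c+\cK$ lies within $\sqrt{\Delta^2+\Delta_0^2}+\epsilon$ of $\mu_1$. Since $\cK$ is symmetric, Lemma~\ref{lem:proj} yields
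\[
\|\nu-\mu_1\|^2\le2\Delta^2+2\Delta_0^2+2\epsilon^2+4S_\cK(x_1^4-\mu_1).
\]
The $z_k$ are independent of $x_1^4$. Apply \eqref{eq:block} to each of them and use \eqref{eq:z}. Together with the definition of $\lambda$, this gives
\[
S_\cK(x_1^4-\mu_1)\le12L^4\,\frac tn\,\frac{(B/m)^{1/p}}{d^{1/2}q^{1/4}},\qquad
\epsilon^2\le8\delta^2+96L^7\,\frac t{nq}\Big(\frac{qB}{m^2}\Big)^{1/p}.
\]
Since $\delta^2\le n^{-2}\le t/(nd)$, inequality \eqref{eq:run} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $n_1<18$, part (i) is \eqref{eq:old} and part (ii) is trivial, as explained below. Otherwise write $\wh\mu=\sum_k\wh\omega_k\wh\mu_k$, $\wh\mu^Q=\sum_k\wh\omega_k^Q\wh\mu_k$ and $r=\|N-\mu_1\|$. We always have $\|\wh\mu-\mu_1\|^2\le4$. Both claimed bounds are at least of order $n_1^{-2}$, so events of probability $O(n_1^{-2})$ may be discarded.

\medskip\noindent\textbf{Part (i).}
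The vector $N$ is independent of the last third of the target's data. By Lemma~\ref{lem:conc}(a) and (c), outside an event of probability $C\delta$,
\begin{gather*}
|\ip{x'-\mu_1}{\mu_1-N}|\le\wh\gamma r,\qquad|\ip{x'-N}{x''-\mu_1}|\le\wh\gamma\|x'-N\|,\\
\wh\gamma\le C\Big(\sqrt{\|\Sigma_1\|_{op}u/n_1}+u/n_1\Big),\qquad\|x'-\mu_1\|\le C\Big(\sqrt{u\tr\Sigma_1/n_1}+u/n_1\Big).
\end{gather*}
The quantity $\ip{x'-N}{x''-N}$ is $r^2$ plus the two inner products in the first line. Consequently
\begin{equation}\label{eq:radius}
r^2-3\wh\gamma r-2\wh\gamma\|x'-\mu_1\|\le\wh r^{\,2}/4\le r^2+\wh\gamma r.
\end{equation}

Suppose that the algorithm returns the weights of $\bar N$, so that $\|\wh\mu^Q-\bar N\|>2\wh r$. Apply Lemma~\ref{lem:proj} with $z=\wh\mu^Q$ and $\xi=N-\mu_1$. If $\wh r\ge r$, then $\|\bar N-\mu_1\|\le\|\wh\mu^Q-\mu_1\|$. If $\wh r<r$, then $\|\bar N-\mu_1\|^2\le\|\wh\mu^Q-\mu_1\|^2+r^2$, and \eqref{eq:radius} implies
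\[
r^2\le C\big(\wh\gamma^2+\wh\gamma\|x'-\mu_1\|\big)\le\frac{Cu}{n_1}\bigg(\frac{\tr\Sigma_1}{\sqrt{d_1^e}}\vee\frac u{\sqrt{n_1}}\bigg).
\]
The risk of $\wh\mu$ thus exceeds that of $\wh\mu^Q$ by at most an absolute multiple of the last term of \eqref{eq:old}. This proves (i).

\medskip\noindent\textbf{Part (ii).}
Write $\Delta=\Delta_V$. Note that $t\psi/(n\sqrt d)\ge t/(nd)\ge n^{-2}$. The claim is therefore trivial if $n<12(J+2)$, and we assume the contrary.

Since $\tr\Sigma_k=1-\|\mu_k\|^2$, we have $\tr\Sigma_k\le t+2\Delta$ on $V$, as observed by \citet{FLB}. The average $z$ of $\wh\mu_k$ over $V$ thus satisfies
\[
\E\|z-\mu_1\|^2\le\Delta^2+\frac{t+2\Delta}{nm}\le2\Delta^2+\frac{2t}{nm}.
\]
The output rule, Lemma~\ref{lem:proj} and \eqref{eq:radius} give
\[
\|\wh\mu-\mu_1\|\le\|\bar N-\mu_1\|+2\wh r\le\|z-\mu_1\|+5r+2\wh\gamma,\qquad\wh\gamma^2\le Cu^2t/(nd).
\]

Let $N_*$ be a specified candidate, and let $\xi$ be the error of the empirical KME of the second third. The choice of $N$ implies $r^2-\|N_*-\mu_1\|^2\le2\ip\xi{N-N_*}$. There are at most $C_JBn_1^3$ candidates, all independent of $\xi$. Apply \eqref{eq:block} with a union bound, and use $\|N-N_*\|\le r+\|N_*-\mu_1\|$. This gives
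\[
r\le\|N_*-\mu_1\|+2L\sqrt{t/(nd)}.
\]
It remains to exhibit a candidate whose squared error obeys \eqref{eq:new}, in expectation or outside a negligible event.

If $m=1$ or $\Delta^2>t/n$, take the empirical KME of the first third. Its risk is at most $6t/n\le6(\Delta^2+t/(nm))$.

Otherwise $\Delta\le\sqrt{t/n}\le t$, so $\tr\Sigma_k\le3t$ on $V$. Replace $t$ by the power of two in $[3t,6t)$. This changes \eqref{eq:new} only by a constant, and the first two conditions of Proposition~\ref{prop:run} now hold.

If $\psi=1$ or $\Delta^2>L^5t/(n\sqrt d)$, take the output $c$ of a run with $s=t$. By \eqref{eq:pilot}, its squared error is at most $3\Delta^2+L^5(t/n)(1/m+\psi/\sqrt d)$.

In the remaining case, $\psi=\psi_j'\vee\psi_j''<1$ for some $j\le J$. Put $\rho=\psi\sqrt d\in[1,\sqrt d]$. Take a power of two $q\in(\rho/2,\rho]$ and set $s=t/q$. Then $s\ge t/\sqrt d\ge1/n$ and $\Delta^2\le L^5s/n$. Moreover $\psi_j''<1$ gives $m^2>B\sqrt d\ge m\sqrt d$, whence $q\le m$. So \eqref{eq:run} applies to this run. By \eqref{eq:equiv},
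\[
\Big(\frac{\rho B}{m^2}\Big)^{1/p}\le\frac{\rho^2}d,\qquad\Big(\frac Bm\Big)^{1/p}\le\frac{\rho^{5/4}}{\sqrt d}.
\]
The bracket in \eqref{eq:run} is therefore at most $5\rho/d=5\psi/\sqrt d$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The notation introduced in this subsection is local to it.

\medskip\noindent\textbf{Step 1: an information bound.}
Let $\sigma$ be uniform on $\{-1,1\}^r$. Suppose that $\mu_1=\sum_\ell\sigma_\ell v_\ell$, with orthogonal vectors $v_\ell$ of equal norm, and let $D$ denote the data. Pinsker's inequality gives $\E(\E[\sigma_\ell\mid D])^2\le2I(\sigma_\ell;D)$. Independence of the signs gives $\sum_\ell I(\sigma_\ell;D)\le I(\sigma;D)$. Computing the risk of the posterior mean, we obtain for every estimator
\begin{equation}\label{eq:info}
I(\sigma;D)\le r/4\quad\Longrightarrow\quad\E\|\wh\mu-\mu_1\|^2\ge\|\mu_1\|^2/2.
\end{equation}

First take $r=d$, and give the target independent coordinates with means $a\sigma_\ell/\sqrt n$. Then $\|\Sigma_1\|_{op}\le1/d$ and $\|\mu_1\|^2=a^2/n$. The Kullback--Leibler divergence of its sample from the uniform law is at most $da^2$. Giving this distribution to $m$ agents and the uniform law to the others, with $a^2=1/(4m)$, yields the lower bound $1/(8nm)$. Giving it only to the target, with $a^2=\frac14\wedge n\Delta^2$, yields $(\Delta^2\wedge n^{-1})/8$. It remains to prove the third term, and we may take $\Delta=0$.

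\medskip\noindent\textbf{Step 2: parameters and distributions.}
For $J=8A$ we have $\psi_J''\ge d^{-1/31}$ and $\psi_J'\le d^{-1/20}$, so $\psi_J''\ge\psi$. Let $j\le J$ be the smallest index with $\psi_j''\ge\psi$. If $j>1$, the definition of $\psi$ forces $\psi_{j-1}'\ge\psi$. Put $r=\lfloor\psi\sqrt d\rfloor$, so that $1\le r\le\sqrt d$. By \eqref{eq:equiv},
\begin{equation}\label{eq:r}
\frac{m^2}B\Big(\frac{r^2}d\Big)^{2j}\le r,\qquad\Big(\frac{r^{5/2}}d\Big)^l\le\frac Bm\quad(1\le l<j).
\end{equation}
For a sufficiently large $C_A$, set
\[
K=\lceil C_A\log d\rceil,\quad\eta=2^{-16}K^{-5},\quad a^2=\frac{\eta r}d,\quad\bar y^2=\frac1{4\sqrt r},\quad\alpha=\frac{8m}B\le\frac18.
\]
Then $a\le\bar y\le1/2$ and $a^2r\le1$.

Form $r$ groups of $\lfloor d/r\rfloor$ coordinates. Leftover coordinates are independent uniform signs for every agent. The target has independent coordinates, with mean $a\sigma_\ell/\sqrt n$ in group $\ell$. Thus $\|\Sigma_1\|_{op}\le1/d$ and $\|\mu_1\|^2\ge a^2/(2n)$.

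Every other agent has a parameter $x\in[-1,1]^r$. In each of its observations, all coordinates of group $\ell$ equal one sign of mean $x_\ell/\sqrt n$, independently across groups. If $x=a\sigma$, its KME is exactly $\mu_1$.

Let $Q_0$ be the law of such an agent's sample when $x=0$. Norms and inner products of likelihoods are taken in $L^2(Q_0)$. In terms of the group signs $Z_{i\ell}$, the likelihood ratio is
\[
\Lambda_x=\prod_{i\le n,\ \ell\le r}\Big(1+\frac{x_\ell Z_{i\ell}}{\sqrt n}\Big)=\sum_{\beta\in\mathbb N^r}x^\beta e_\beta.
\]
The coefficients $e_\beta$ are orthogonal, and
\begin{equation}\label{eq:lik}
\|e_\beta\|^2=\prod_\ell\binom n{\beta_\ell}n^{-\beta_\ell}\le\frac1{\beta!},\qquad
0\le\ip{\Lambda_x}{\Lambda_{x'}}=\prod_\ell\Big(1+\frac{x_\ell x_\ell'}n\Big)^n\le e^{\ip x{x'}}.
\end{equation}

\medskip\noindent\textbf{Step 3: a prior that hides the low moments.}
For a polynomial $P$ of degree at most $K$, Markov's inequality states that
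\[
\sup_{[0,\bar y]}|P'|\le\frac{2K^2}{\bar y}\sup_{[0,\bar y]}|P|.
\]
Hence $\sup_{[0,\bar y]}|P|\le2\sup_Y|P|$, where $Y=[\bar y/(4K^2),\bar y]$. By the Hahn--Banach and Riesz theorems, there is a signed measure $w$ on $Y$ with
\begin{equation}\label{eq:w}
|w|(Y)\le2,\qquad\int P\,dw=P(a)\quad\text{whenever }\deg P\le K.
\end{equation}

Let $g$ be uniform on $\{-1,1\}^r$ and let $\mathcal I=\{2,4,\dots,2j-2\}$, which is empty if $j=1$. For $i\in\mathcal I$ define
\[
f_i(g)=\sum_{|S|=i}\prod_{\ell\in S}g_\ell\sigma_\ell,\qquad M_i=2(Kr)^{i/2}.
\]
Hypercontractivity states that $\|f\|_K\le(K-1)^{i/2}\|f\|_2$ for functions of degree $i$ on the cube \citep[Theorem~9.21]{OD}. Thus $\|f_i\|_K\le M_i/2$. Let $\bar f_i$ be $f_i\mathbf 1\{|f_i|\le M_i\}$ minus its mean. Then
\begin{equation}\label{eq:trunc}
\E_g\bar f_i=0,\qquad|\bar f_i|\le2M_i,\qquad\|f_i-\bar f_i\|_2^2\le M_i^{2-K}\|f_i\|_K^K\le2^{-K}M_i^2.
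\end{equation}
Put $H_\sigma(y,g)=2\alpha\sum_{i\in\mathcal I}(a/y)^i\bar f_i(g)$. For $y\in Y$, \eqref{eq:r} gives
\[
|H_\sigma(y,g)|\le8\alpha\sum_{l=1}^{j-1}\Big(\frac{64K^5\eta r^{5/2}}d\Big)^l\le64\sum_{l\ge1}2^{-10l}\le\frac18.
\]

Define a probability measure $G_\sigma$ on the parameter $x$ as the sum of three parts:
\begin{itemize}
\item the atoms $\alpha(\delta_{a\sigma}+\delta_{-a\sigma})$;
\item the image under $(y,g)\mapsto yg$ of $\big(\frac18|w|(dy)-H_\sigma(y,g)w(dy)\big)\operatorname{Unif}(dg)$, which is nonnegative and has mass $|w|(Y)/8$;
\item an atom at $0$ of mass $1-2\alpha-|w|(Y)/8\ge1/2$.
\end{itemize}
Given $\sigma$, draw the parameters of agents $2,\dots,B$ independently from $G_\sigma$.

Let $G_*$ be obtained by deleting $H_\sigma$ and replacing the first part with $2\alpha$ times the law of $ag$. It does not depend on $\sigma$. Put $q_\sigma=\int\Lambda_x\,dG_\sigma$ and $q_*=\int\Lambda_x\,dG_*$. The atom at zero gives $q_*\ge1/2$.

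\medskip\noindent\textbf{Step 4: the divergence.}
Let $o(\beta)$ be the number of odd entries of $\beta$, and put $\Lambda^{(i)}(y)=\sum_{o(\beta)=i}y^{|\beta|}\sigma^\beta e_\beta$. Orthogonality of the characters of the cube, and the fact that $|\beta|$ and $o(\beta)$ have the same parity, give
\[
\E_g[f_i(g)\Lambda_{yg}]=\Lambda^{(i)}(y),\qquad\E_g\Lambda_{ag}=\Lambda^{(0)}(a),\qquad\Lambda_{a\sigma}+\Lambda_{-a\sigma}=2\sum_{i\text{ even}}\Lambda^{(i)}(a).
\]
Therefore $q_\sigma-q_*=2\alpha(R_1+R_2+R_3)$, where
\begin{align*}
R_1&=\sum_{i\ge2j,\ i\text{ even}}\Lambda^{(i)}(a),\\
R_2&=\sum_{i\in\mathcal I}\Big(\Lambda^{(i)}(a)-\int(a/y)^i\Lambda^{(i)}(y)\,w(dy)\Big),\\
R_3&=\sum_{i\in\mathcal I}\int(a/y)^i\,\E_g\big[(f_i-\bar f_i)(g)\Lambda_{yg}\big]\,w(dy).
\end{align*}

By \eqref{eq:lik} and the multinomial theorem,
\[
\|R_1\|^2\le\sum_{k\ge2j}\frac{(a^2r)^k}{k!}\le(a^2r)^{2j}\le\eta^2(r^2/d)^{2j}.
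\]

In $R_2$, the coefficient of $e_\beta$ vanishes for $|\beta|\le K$ by \eqref{eq:w}. Otherwise it is at most $3\bar y^{|\beta|}$ in absolute value. Since $4\bar y^2=r^{-1/2}$, the $i$th summand has squared norm at most
\[
\frac9{4^K}\sum_{o(\beta)=i}\frac{r^{-|\beta|/2}}{\beta!}=\frac9{4^K}\binom ri\sinh^i(r^{-1/2})\cosh^{r-i}(r^{-1/2})\le\frac{15(2\sqrt r)^i}{4^K}.
\]

For $R_3$, let $g'$ be an independent copy of $g$. For any $f$ and $y\in Y$, \eqref{eq:lik} and the Cauchy--Schwarz inequality give
\[
\|\E_g[f(g)\Lambda_{yg}]\|^2\le\|f\|_2^2\big(\E e^{2y^2\ip g{g'}}\big)^{1/2}\le\|f\|_2^2\,e^{y^4r}\le2\|f\|_2^2.
\]
Since $a/y\le4K^2$, \eqref{eq:trunc} bounds the norm of the $i$th summand of $R_3$ by $3(4K^2)^iM_i2^{-K/2}$.

It follows that $\|R_2\|+\|R_3\|\le C_J(K^5d)^j2^{-K/2}\le2^{-8}d^{-j}$, once $C_A$ is large enough. Hence $\|R_1+R_2+R_3\|\le2^{-7}(r^2/d)^j$. Bound the Kullback--Leibler divergence by the $\chi^2$ divergence and use $q_*\ge1/2$. With \eqref{eq:r}, we obtain
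\[
B\cdot\mathrm{KL}(q_\sigma\|q_*)\le2B\|q_\sigma-q_*\|^2\le2^{-11}B\alpha^2\Big(\frac{r^2}d\Big)^{2j}\le\frac r{32}.
\]
The target's sample has divergence at most $da^2=\eta r$ from the uniform law. Mutual information is bounded by the average divergence to any fixed reference law, so $I(\sigma;D)\le r/4$.

\medskip\noindent\textbf{Step 5: conclusion.}
The norm $\|\mu_1\|$ does not depend on $\sigma$. Projecting an estimator onto the ball of that radius can only reduce its loss in this construction, so we may assume that the loss is at most $4\|\mu_1\|^2$.

The number of agents with parameter $a\sigma$ dominates a binomial variable of mean $(B-1)\alpha\ge7m$. By Chernoff's bound, it is below $m$ with probability at most $e^{-18m/7}<1/16$. Outside this event, the tuple of distributions belongs to $\mathcal P(m,0)$. By \eqref{eq:info}, the worst-case risk on this class is at least
\[
\frac{\|\mu_1\|^2}2-\frac{4\|\mu_1\|^2}{16}\ge\frac{\eta r}{8nd}\ge\frac{c_A\psi}{n\sqrt d\,\log^5d}.
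\]
The largest of the three lower bounds is at least a third of their sum. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

For every $\theta$, the reproducing property gives
\[
\Big|\int\ell_\theta\,d\wh\PP(\wh\omega)-\mathcal R_1(\theta)\Big|\le R_\Theta\MMD\big(\wh\PP(\wh\omega),\PP_1\big).
\]
The excess risk of the minimizer is at most twice the right-hand side. Take expectations, then apply Jensen's inequality and \eqref{eq:new}. \qed

\end{document}
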